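# Networks attaining the nonlinear width of a class of functionals, and the cost of linear training

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the uniform approximation, on a compact set $K\subset L^p([-1,1]^s)$, of all functionals with a given modulus of continuity $\Omega$. For the usual smoothness classes $K$ and concave $\Omega$, we prove that the nonlinear $N$-width is asymptotically equal to $\frac12\Omega(\delta_N)$, where $\delta_N$ is the best separation of $N+1$ points of $K$. This error is attained by radial networks with two hidden layers whose weights depend continuously on the functional. If the parameters depend linearly on the functional, the best error is instead asymptotically equal to $\Omega(r_N)$, where $r_N$ is the covering radius. For Sobolev ellipsoids, linear training therefore raises the number of parameters to a power greater than one. For analytic inputs, the ratio of the two numbers of parameters is, up to a subexponential factor, the optimal density of sphere packings.

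## 1 Introduction

Following Sandberg [18], the output of a nonlinear system at a given time may be regarded as a functional of the input signal. Mhaskar and Hahm [14] studied how many parameters a model of such a functional must have, if one knows only a majorant $\Omega$ for its modulus of continuity. For inputs in a Sobolev ellipsoid of order $\alpha$ in $s$ variables, they proved that every model with $N$ continuously selected parameters has error at least $c\,\Omega((\log N)^{-\alpha/s})$. They also constructed networks that reach this order up to an iterated logarithm. The coefficients of these networks are linear functionals of the target, so that no optimization is needed. Related upper bounds for deep networks were obtained by Song, Fan, Chen and Zhou [19], and lower bounds for smoother functionals by Kovachki, Lanthaler and Mhaskar [12].

These estimates leave at least a constant factor in the error undetermined. At a logarithmic rate, a constant factor in the error amounts to a *power* of $N$. Thus even the exact order would not tell us whether a model is anywhere near the smallest possible size. This suggests two questions about [14]. Its lower bound comes from a packing of the set of inputs: is the packing bound the true value of the width? Its networks are trained linearly: how many parameters does that convenience cost?

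In this paper we answer both questions. For an arbitrary compact set of inputs, and up to logarithmic factors and a small change of scale, the number of parameters needed is the *packing* number under continuous training, and the *covering* number under linear training. The two numbers are interchangeable in estimates of order, but here they are far apart. For Lipschitz functionals of signals in two variables with one derivative in $L^2$, linear training needs essentially the square of the optimal number of parameters, or more.

For functions of one real variable, exact widths of the form $\frac12\Omega(\cdot)$ are classical; see Korneichuk [11]. The role of the covering radius in recovery from point values is also classical [20]. We know of no earlier asymptotic formula for the nonlinear width when the inputs form an infinite dimensional smoothness class. The difficulty lies in the continuity of the training, which is known to be a real restriction for networks [23]. The closest general result is due to Cohen, DeVore, Petrova and Wojtaszczyk [6], who bound stable widths by entropy numbers. They lose a factor $3$ in the error in Hilbert spaces, and a growing factor in general Banach spaces. We work in the uniform norm and can afford neither loss. Entropy has recently been compared with shattering at the optimal scale in [1], but continuity plays no part there.

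Section 2 contains the statements and their discussion, and Section 3 the proofs.

## 2 Main Results

Let $s\ge1$ be an integer and $1\le p\le\infty$. We write $L^p=L^p([-1,1]^s)$, with $L^\infty$ understood as $C([-1,1]^s)$. Throughout, $K$ is an infinite compact subset of $L^p$. Let $\Pi_{m,s}$ be the space of polynomials of coordinatewise degree at most $m$, and let $\epsilon_{m,K}:=\max_{f\in K}\operatorname{dist}(f,\Pi_{m,s})$. These numbers tend to $0$.

A modulus of continuity is a continuous, nondecreasing, subadditive function $\Omega:[0,\infty)\to[0,\infty)$ whose only zero is $0$. We set
$$\mathcal F:=\{F:L^p\to\mathbb R\ :\ |F(f)-F(g)|\le\Omega(\|f-g\|_p),\ f,g\in L^p\},$$
and $\|F\|_K:=\max_{f\in K}|F(f)|$. As in [7, 14], the *nonlinear $N$-width* is
$$\Delta_N:=\inf_{\pi,\mathcal M}\ \sup_{F\in\mathcal F}\|F-\mathcal M(\pi(F))\|_K, \tag{2.1}$$
where the training map $\pi:\mathcal F\to\mathbb R^N$ is continuous with respect to $\|\cdot\|_K$, and $\mathcal M:\mathbb R^N\to C(K)$ is arbitrary. We denote by $\Lambda_N$ the same infimum taken over *linear* maps $\pi$ on the span of $\mathcal F$. These need not be continuous, and $\mathcal M$ may still be nonlinear.

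Let $\mathcal P(t)$ be the largest number of points of $K$ with mutual distances at least $t$. Let $\mathcal C(t)$ be the least number of open balls of radius $t$, centered anywhere in $L^p$, that cover $K$. Then $\mathcal P(2t)\le\mathcal C(t)\le\mathcal P(t)$, so the numbers
$$\delta_N:=\sup\{t:\mathcal P(t)>N\},\qquad r_N:=\inf\{t:\mathcal C(t)\le N\}$$
satisfy $r_N\le\delta_N\le2r_N$.

We now describe the networks. Fix a continuous $\sigma:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$. Our networks evaluate
$$\mathcal N(f)=a_0+h\sum_{\ell=1}^L\sigma\Big(\sum_{k=1}^N a_{\ell,k}\,\phi(\|f-g_k\|_p)\Big). \tag{2.2}$$
The first hidden layer consists of $N$ translates of one radial function, and the second of $L$ sigmoidal neurons.

The letters $c,c_1$ denote positive constants whose values may change from place to place. They are absolute in Theorem 2.1 and Lemmas 3.1–3.3. Elsewhere they may depend on $p$, $s$, $K$ and $\Omega$.

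**Theorem 2.1** *Let $\delta,\tau>0$, let $L\ge1$ and $m$ be integers with $\epsilon_{m,K}\le\tau$, and put $h:=\Omega(\operatorname{diam}K)/L$. Let $\phi:[0,\infty)\to[0,1]$ be continuous, equal to $1$ on $[0,\delta+2\tau]$ and to $0$ on $[\delta+3\tau,\infty)$. Suppose that*
$$N\ge c\,\mathcal P(\delta)\log^7\big(2L\,\mathcal P(\tau)\big). \tag{2.3}$$
*Then there are real weights $a_0,a_{\ell,k}$ and centers $g_k\in\Pi_{m,s}$, all depending continuously on $F\in\mathcal F$, such that*
$$\|F-\mathcal N\|_K\le\tfrac12\,\Omega(\delta+7\tau)+h. \tag{2.4}$$
*The weights and centers are continuous functions of $2N+1$ continuously selected real parameters. In particular, $\Delta_{2N+1}$ is at most the right hand side of (2.4).*

The logarithm in (2.3) cannot be omitted. Let $K$ be the unit sphere of a $D$-dimensional subspace of $L^2$, and let $\Omega(t)=t$. Then $\mathcal P(1.8)=2$, but the Borsuk–Ulam theorem applied to the linear functionals gives $\Delta_N\ge1$ for $N<D$.

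We turn to the lower bounds. Part (a) of the next theorem is classical in substance, and is included for the sake of its constants. Its first inequality is the packing argument of Newman and Shapiro [15] used in [14]. Part (b) shows that arbitrary linear information does essentially no better than point values.

**Theorem 2.2** (a) *For $N\ge1$, we have $\Delta_N\ge\frac12\Omega(\delta_N)$ and $\Lambda_N\le\Omega(r_N)$.*

(b) *For $N\ge1$ and $r,\tau>0$,*
$$\Lambda_N\ge\Omega(r)\left(1-\frac{3N\,(1+\log\mathcal P(\tau))}{\mathcal C(r+\tau)}\right). \tag{2.5}$$
*This remains true if $\mathcal F$ is replaced by the set of its members bounded by $\Omega(r)$.*

Under an a priori bound on the functionals, the networks of [14] have a fixed hidden layer and linear coefficients. Hence (2.5) applies to them, whatever the activation function.

We say that $K$ has *finite smoothness* if it is convex and there are $\alpha,\kappa>0$ such that
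$$\epsilon_{m,K}\le cm^{-\alpha},\qquad \{Q\in\Pi_{m,s}:\|Q\|_p\le c_1m^{-\kappa}\}\subset K,\qquad m\ge1. \tag{2.6}$$
By the inequalities of Jackson and Markov, this includes the closures in $L^p$ of the unit balls of the Hölder spaces and of the Sobolev spaces $W^k_p$.

**Theorem 2.3** *Let $K$ have finite smoothness and let $\Omega$ be concave. As $N\to\infty$,*
$$\Delta_N=\big(\tfrac12+o(1)\big)\,\Omega(\delta_N),\qquad \Lambda_N=\big(1+o(1)\big)\,\Omega(r_N). \tag{2.7}$$
*The first of these errors is attained by continuously trained networks (2.2) having at most $N$ weights in all, the coefficients of the centers included. Moreover,*
$$\limsup_{N\to\infty}\ \delta_N/r_N\le2^{\max(1/p,\,1-1/p)}. \tag{2.8}$$

Thus, for Lipschitz functionals and $1<p<\infty$, linear training fails to be asymptotically optimal on every set of finite smoothness. To express the loss in terms of size, let $N_{\rm con}(\epsilon)$ and $N_{\rm lin}(\epsilon)$ be the least $N$ for which $\Delta_N\le\epsilon$ and $\Lambda_N\le\epsilon$, respectively.

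Consider the ellipsoid of [14, Theorem 2.2], with the constant term bounded so that it is compact:
$$K=\Big\{f\in L^2:\sum_{\mathbf k\ge0}\max(1,|\mathbf k|_\infty)^{2\alpha}\hat f(\mathbf k)^2\le1\Big\}.$$
Here $\hat f(\mathbf k)$ are the coefficients in the orthonormal Legendre basis. The number of semi-axes exceeding $t$ is $(1+o(1))t^{-s/\alpha}$. For such an ellipsoid, $\log\mathcal C(t)=(\alpha/s+o(1))t^{-s/\alpha}$; see [2, Theorem 2 and (8)]. Therefore
$$\Lambda_N=(1+o(1))\,\Omega\Big(\Big(\frac{\alpha}{s\log N}\Big)^{\alpha/s}\Big).$$
For $\Omega(t)=t$, the ratio $\Delta_N/\Lambda_N$ lies asymptotically between $1/2$ and $1/\sqrt2$. Hence
$$2^{s/(2\alpha)}-o(1)\le\frac{\log N_{\rm lin}(\epsilon)}{\log N_{\rm con}(\epsilon)}\le2^{s/\alpha}+o(1),\qquad\epsilon\to0. \tag{2.9}$$

For a second example, let $K\subset C([-1,1])$ consist of the functions bounded by $1$ with Lipschitz constant at most $1$. Kolmogorov and Tikhomirov [10] showed that $\log_2\mathcal C(t)$ and $\log_2\mathcal P(2t)$ are both $(2+o(1))/t$. For $\Omega(t)=t^\theta$ with $0<\theta\le1$, we obtain
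$$\Delta_N=\big(\tfrac12+o(1)\big)(4/\log_2N)^\theta,\qquad\Lambda_N=(1+o(1))(2/\log_2N)^\theta.$$

We do not evaluate the constant in $\delta_N$ for the ellipsoid. Our last theorem shows what kind of problem this is. Let $\Theta_D$ be the greatest density of a packing of $\mathbb R^D$ by equal Euclidean balls.

**Theorem 2.4** *Let $s=1$, $\rho>1$, $\Omega(t)=t$, and $K=\{f\in L^2:\sum_{k\ge0}\rho^{2k}\hat f(k)^2\le1\}$. For small $\epsilon>0$, let $D$ be the largest integer with $\rho^{-D}\ge D^3\epsilon$. Then*
$$\frac{N_{\rm con}(\epsilon)}{N_{\rm lin}(\epsilon)}=\Theta_D\,\exp\big(O(\log^2D)\big). \tag{2.10}$$

Here $D=(1+o(1))\log(1/\epsilon)/\log\rho$. Since $2^{-D}\le\Theta_D\le2^{-0.59D}$ for large $D$ [9], nonlinear training saves a power of $\epsilon$. Finding that power is the same problem as finding the exponential order of $\Theta_D$.

## 3 Proofs

Without continuity, Theorem 2.1 would be easy. Choose a point where $F$ is largest, delete the ball of radius $\delta$ about it, and repeat. This produces at most $\mathcal P(\delta)$ centers. For each $f$, the largest value of $F$ at a center near $f$ lies between $F(f)$ and $F(f)+\Omega(\delta)$. However, the centers jump as $F$ varies, and interpolating between different choices may activate far too many of them. The next three lemmas show that small covers can nevertheless be chosen continuously.

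Lemma 3.1 is a continuous version of the $\epsilon$-net theorem [8] for finite families. It combines three known devices: the replacement of a measure by a model of low complexity (cf. [21]), Maurey's sampling argument [16], and rounding by exponential clocks [5]. The passage from nets to covers by reweighting in Lemma 3.3 is in the spirit of [4]. We identify measures on finite sets with nonnegative vectors, and write $|\cdot|_q$ for the $\ell^q$ norm.

**Lemma 3.1** *Let $n\ge3$, $M\ge2$, let $\Sigma$ be the simplex of probability measures on $\{1,\dots,n\}$, and let $\mathcal R$ be a family of at most $M$ subsets of $\{1,\dots,n\}$. There are $q\le c\log M\log^3n$ and relatively open sets $U_{k,j}\subset\Sigma$, $1\le k\le q$, $1\le j\le n$, with the following properties.*

(i) *For each $k$, the sets $U_{k,1},\dots,U_{k,n}$ are disjoint.*

(ii) *If $\nu\in\Sigma$, $R\in\mathcal R$ and $\nu(R)\ge1/4$, then $\nu\in U_{k,j}$ for some $k$ and some $j\in R$.*

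PROOF. For $u\in\mathbb R^n$, let $\mathsf p_u\in\Sigma$ be proportional to $(e^{u_j})$. Given $\nu\in\Sigma$, we minimize
$$\log\sum_je^{u_j}-\sum_j\nu_ju_j+\frac{|\theta|_1^2+|\theta|_2^2}{1024\log n},\qquad u:=\sum_{R\in\mathcal R}\theta_R1_R,$$
over $\theta\in[0,\infty)^{\mathcal R}$. This function is strictly convex and equals $\log n$ at $\theta=0$. Its first two terms have a nonnegative sum. Hence there is a unique minimizer, and it satisfies $|\theta|_1\le\beta:=32\log n$. By uniqueness and compactness, the corresponding vector $u=u(\nu)$ is continuous in $\nu$. The partial derivatives at the minimizer are nonnegative, so
$$\mathsf p_{u(\nu)}(R)\ge\nu(R)-\frac{4\beta}{1024\log n}=\nu(R)-\frac18,\qquad R\in\mathcal R. \tag{3.1}$$

The vector $u(\nu)$ is the expectation of a random vector whose values are $0$ and the vectors $\beta1_R$. Let $V$ be the set of all averages of $d:=\lceil2\beta^2\log(4n)\rceil$ such values. Then $|V|\le(M+1)^d$. By Hoeffding's inequality and a union bound over the coordinates, for each $\nu$ there is $v\in V$ with $|u(\nu)-v|_\infty\le1/2$.

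Let $\xi_{k,j}$ be independent exponential random variables with mean $1$. For $v\in V$, the event
$$e\,\xi_{k,j}e^{-v_j}<\xi_{k,l}e^{-v_l}\quad\text{for all }l\ne j \tag{3.2}$$
has probability $e^{v_j-1}/(e^{v_j-1}+\sum_{l\ne j}e^{v_l})\ge\mathsf p_v(\{j\})/e$. For fixed $k$ these events are disjoint. So if $\mathsf p_v(R)\ge1/(8e)$, then (3.2) holds for some $j\in R$ with probability at least $1/(8e^2)>1/60$.

Let $q$ be the least integer exceeding $60\log(M|V|)$. By a union bound, we can fix the $\xi_{k,j}$ so that, for every pair $(v,R)$ with $\mathsf p_v(R)\ge1/(8e)$, (3.2) holds for some $k\le q$ and $j\in R$. Define
$$U_{k,j}:=\{\nu:\ \xi_{k,j}e^{-u_j(\nu)}<\xi_{k,l}e^{-u_l(\nu)}\text{ for all }l\ne j\}.$$
These sets are open and satisfy (i). If $\nu(R)\ge1/4$, choose $v\in V$ with $|u(\nu)-v|_\infty\le1/2$. By (3.1), $\mathsf p_v(R)\ge1/(8e)$. Thus (3.2) holds for some $k$ and $j\in R$, and it implies $\nu\in U_{k,j}$. $\square$

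In the next two lemmas, $n\ge3$ and $P\ge1$ are integers, $I$ is a set with at most $n$ elements, and $S_1,\dots,S_n$ are subsets of $I$. We first construct the family to which Lemma 3.1 will be applied.

**Lemma 3.2** *For $T\ge1$, there is a family $\mathcal R$ with $\log|\mathcal R|\le cPT\log^2n$ having the following property. For any measures $\mu',\zeta$ on $I$ of mass at most $1$, some $R\in\mathcal R$ satisfies*
$$\{j:\mu'(S_j)\ge1/(8P),\ \zeta(S_j)=0\}\subset R\subset\{j:\mu'(S_j)>2T\zeta(S_j)\}. \tag{3.3}$$

PROOF. Add to $I$ a point lying in no $S_j$, and put the missing mass of each measure there. Let $d:=\lceil c_1PT\log n\rceil$. With any two sequences of $d$ points we associate the set $R$ of those $j$ for which $S_j$ contains at least $3d/(32P)$ terms of the first sequence and no term of the second. There are at most $(n+1)^{2d}$ such sets.

Draw the terms of the two sequences independently from $\mu'$ and $\zeta$, respectively. By Chernoff's bounds, if $c_1$ is large enough, each of the following has probability at most $1/(4n)$ for a given $j$:

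- $j\notin R$, although $\mu'(S_j)\ge1/(8P)$ and $\zeta(S_j)=0$;
- $j\in R$, although $\mu'(S_j)\le1/(16P)$;
- $j\in R$, although $\zeta(S_j)\ge1/(32PT)$.

With positive probability none of these occurs for any $j$, and then (3.3) holds. $\square$

For $\lambda\in[0,\infty)^n$ and $i\in I$, we write $\lambda[i]:=\sum_{j:\,i\in S_j}\lambda_j$. The unit vectors of $\mathbb R^n$ are denoted by $\mathbf e_j$. A *selector* on a space $Z$ is a pair of continuous functions $a:Z\to[0,\infty)$ and $j:Z\to[1,n]$ such that $j(z)$ is an integer whenever $a(z)>0$. It defines the vector $a(z)\mathbf e_{j(z)}$, taken to be $0$ if $a(z)=0$. A selector will correspond to a neuron whose center moves only while its weight is zero.

**Lemma 3.3** *Let $Z$ be a compact metric space. For $z\in Z$, let $A(z)\ne\emptyset$ and $B(z)$ be subsets of $I$, such that $\{z:i\in A(z)\}$ and $\{z:i\in B(z)\}$ are closed for every $i$. Suppose that, for each $z$, some union of at most $P$ of the sets $S_j$ contains $A(z)$ and is disjoint from $B(z)$. Then there are at most $cP\log^7n$ selectors $(a_k,j_k)$ such that $\lambda(z):=\sum_ka_k(z)\mathbf e_{j_k(z)}$ satisfies*
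$$\lambda(z)[i]\ge1\quad(i\in A(z)),\qquad\lambda(z)[i]\le1/2\quad(i\in B(z)). \tag{3.4}$$

PROOF. Every $z$ has a neighborhood on which $A(z')\subset A(z)$ and $B(z')\subset B(z)$. A cover that serves for $z$ therefore serves throughout this neighborhood. A partition of unity gives a continuous map $\lambda^0:Z\to[0,\infty)^n$ with
$$|\lambda^0|_1\le P,\qquad\lambda^0[i]\ge1\ \text{ on }A(z),\qquad\lambda^0[i]=0\ \text{ on }B(z).$$
We have no control over the size of its support. Put $w^0_i:=\min(1,(2\lambda^0[i]-1)_+)$ and $T:=\lceil6\log(2n)\rceil$. Take $\mathcal R$ from Lemma 3.2, and then $q$ and $U_{k,j}$ from Lemma 3.1. Thus $q\le cP\log^6n$.

*Claim.* Let $\mu=\mu(z)$ be a probability measure on $I$, continuous in $z$, with $\mu_i=0$ whenever $w^0_i=0$. Then there are $q$ selectors whose sum $\lambda=\lambda(z)$ satisfies
$$\Gamma_z(\lambda):=\sum_i\mu_i\min(1,\lambda[i])-2T\max_{i\in B(z)}\lambda[i]>\frac13,\qquad z\in Z. \tag{3.5}$$
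Here the maximum over the empty set is $0$.

We first deduce the lemma from the claim. For $t=1,\dots,T$, apply it with $\mu=w^{t-1}/|w^{t-1}|_1$, call the resulting sum $\lambda^t$, and set
$$w^t_i:=w^{t-1}_i\big(1-\tfrac12\min(1,\lambda^t[i])\big).$$
These weights are continuous, and positive on $A(z)$. By (3.5), $|w^t|_1\le\frac56|w^{t-1}|_1$, and hence $|w^T|_1\le1/2$. For $i\in A(z)$ we have $w^0_i=1$, so that
$$\tfrac12\ge w_i^T\ge1-\tfrac12\sum_t\lambda^t[i].$$
For $i\in B(z)$, (3.5) gives $\lambda^t[i]\le1/(3T)$. Thus $\sum_t\lambda^t$ satisfies (3.4), and it is a sum of $Tq$ selectors.

To prove the claim, define
$$\nu_j(z):=\lambda_j^0\sum_{i\in S_j}\frac{\mu_i}{\max(\lambda^0[i],1/2)}.$$
Since $\mu_i>0$ implies $\lambda^0[i]>1/2$, this is a continuous map from $Z$ into $\Sigma$. Fix $z$, and let $W$ be the set of those $j$ for which $\nu(z)\in U_{k,j}$ for some $k$.

Let $0\le\mu'\le\mu$, and let $\zeta$ be a measure on $B(z)$ of mass at most $1$. Suppose that $|\mu'|_1\ge1/2$. Replacing $\mu$ by $\mu'$ in the definition of $\nu$ gives a measure $\nu'\le\nu$ of mass at least $1/2$, with $\nu'_j\le2\lambda^0_j\mu'(S_j)$. The indices with $\mu'(S_j)<1/(8P)$ thus have $\nu'$-measure at most $1/4$. Also, $\nu_j>0$ implies that $S_j$ is disjoint from $B(z)$, so that $\zeta(S_j)=0$. Hence the set $R$ in (3.3) has $\nu(R)\ge1/4$. Lemma 3.1 now shows that
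$$\mu'(S_j)>2T\zeta(S_j)\quad\text{for some }j\in W. \tag{3.6}$$

Next, observe that
$$\Gamma_z(\lambda)=\min_{\mu',\zeta}\Big\{1-|\mu'|_1+\sum_j\lambda_j\big(\mu'(S_j)-2T\zeta(S_j)\big)\Big\},$$
where the minimum is over the compact convex set of all $0\le\mu'\le\mu$ and all $\zeta$ as above. For each such pair, the supremum of the expression in braces over $\lambda\ge0$ supported in $W$ is at least $1/2$. Indeed, we take $\lambda=0$ if $|\mu'|_1<1/2$, and use (3.6) otherwise. The expression is affine in $\lambda$ and in $(\mu',\zeta)$. By the minimax theorem, there is a vector $\lambda^z\ge0$, supported in $W$, with $\Gamma_z(\lambda^z)>1/3$.

It remains to join these vectors. For each $j\in W$ choose $k(j)$ with $\nu(z)\in U_{k(j),j}$. The indices $k(j)$ are distinct by Lemma 3.1(i). Put $a^z_{k(j)}:=\lambda^z_j$, and $a^z_k:=0$ for the other $k\le q$. On some open neighborhood $O_z$ of $z$, we still have $\Gamma_{z'}(\lambda^z)>1/3$ and $\nu(z')\in U_{k(j),j}$ for all $j\in W$.

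Take a finite partition of unity $\{\chi_z\}$ with $\operatorname{supp}\chi_z\subset O_z$, and set $a_k:=\sum_z\chi_za_k^z$. The closed support of $a_k$ is covered by the disjoint open sets $\nu^{-1}(U_{k,j})$, $1\le j\le n$. The function equal to $j$ on the $j$-th of these sets is therefore continuous on that support. By Tietze's theorem, it extends from the support to a continuous $j_k:Z\to[1,n]$. The pairs $(a_k,j_k)$ are selectors, and $\sum_ka_k\mathbf e_{j_k}=\sum_z\chi_z\lambda^z$. Since each $\Gamma_{z'}$ is concave, (3.5) follows. $\square$

PROOF OF THEOREM 2.1. Let $x_1,\dots,x_{n_0}$ be a maximal subset of $K$ with mutual distances at least $\tau$, so that $n_0\le\mathcal P(\tau)$. The sets $K_i:=\{f\in K:\|f-x_i\|_p\le\tau\}$ cover $K$. Choose $y_j\in\Pi_{m,s}$ with $\|x_j-y_j\|_p\le\tau$, and write $d_{ij}:=\|x_i-x_j\|_p$. For $f\in K_i$,
$$1_{\{d_{ij}<\delta\}}\le\phi(\|f-y_j\|_p)\le1_{\{d_{ij}<\delta+5\tau\}}. \tag{3.7}$$

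Let $I$ consist of the $n:=2n_0(L+1)$ triples $(i,\ell,\pm)$ with $1\le i\le n_0$ and $0\le\ell\le L$. For $1\le j\le n_0$ and integers $0\le b\le L$, put
$$S_{j,b}:=\{(i,\ell,+):\ell\le b,\ d_{ij}<\delta\}\cup\{(i,\ell,-):\ell\le b,\ d_{ij}<\delta+5\tau\}.$$
We number these sets from $1$ to $n$, listing each twice.

Let $Z$ be the set of all $G\in C(K)$ with minimum $0$ that satisfy $|G(f)-G(g)|\le\Omega(\|f-g\|_p)$ on $K$. It is compact by the Arzelà–Ascoli theorem, and $0\le G\le Lh$ for $G\in Z$. Put $\omega:=\Omega(\delta+7\tau)$, $u_i:=\max_{K_i}G$ and $v_i:=\min_{K_i}G$, and define
$$A(G):=\{(i,\ell,+):\ell h\le u_i\},\qquad B(G):=\{(i,\ell,-):(\ell-1)h\ge v_i+\omega\}.$$
These conditions are closed in $G$, and $A(G)$ contains all triples $(i,0,+)$.

To find a cover, choose an index $j$ with the largest $u_j$, delete all $i$ with $d_{ij}<\delta$, and repeat with the remaining indices. At most $\mathcal P(\delta)$ indices are chosen. The corresponding sets $S_{j,\lfloor u_j/h\rfloor}$ cover $A(G)$, since each $i$ is deleted by some $j$ with $u_j\ge u_i$. They are disjoint from $B(G)$, since $d_{ij}<\delta+5\tau$ implies $u_j\le v_i+\omega$. Lemma 3.3 thus gives $N$ selectors $(a_k,j_k)$ satisfying (3.4), some of which may vanish identically.

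Let $t\mapsto(g(t),b(t))$, $1\le t\le n$, be the polygonal path whose value at the number of the set $S_{j,b}$ is $(y_j,b)$. Given $F\in\mathcal F$, evaluate the selectors at $G:=F|_K-\min_KF$, and put
$$a_0:=\min_KF-\omega/2,\qquad g_k:=g(j_k),\qquad a_{\ell,k}:=a_k\,\sigma\big(b(j_k)-\ell+1\big).$$
The network is determined by the $2N+1$ numbers $a_0,a_k,j_k$, which are continuous in $F$.

If $a_k>0$, then $b(j_k)$ is an integer, and $a_{\ell,k}$ equals $a_k$ for $\ell\le b(j_k)$ and $0$ otherwise. Let $f\in K_i$. By (3.7), the $\ell$-th inner sum in (2.2) lies between $\lambda[(i,\ell,+)]$ and $\lambda[(i,\ell,-)]$. By (3.4), the $\ell$-th sigmoidal neuron therefore has output $1$ if $\ell h\le G(f)$, and output $0$ if $(\ell-1)h\ge G(f)+\omega$. Consequently,
$$G(f)-h\le\mathcal N(f)-a_0\le G(f)+\omega+h,$$
which is (2.4). $\square$

The lower bound for linear training compares the trace of a matrix with its rank, a familiar device (cf. [3]). We apply it to overlapping bumps, weighted by a fractional packing.

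PROOF OF THEOREM 2.2. (a) Let $0<t<\delta_N$, and choose $f_0,\dots,f_N\in K$ with mutual distances at least $t$. Consider the metric $d(f,g):=\Omega(\|f-g\|_p)$, and put $F_i:=(\Omega(t)/2-d(\cdot,f_i))_+$. Each $F_i$ is in $\mathcal F$, and the sets $\{F_i>0\}$ are disjoint. If $F_i(f)>0$ and $F_j(g)>0$ with $i\ne j$, the triangle inequality gives $F_i(f)+F_j(g)\le d(f,g)$. Hence $F_a:=\sum a_iF_i\in\mathcal F$ whenever $|a|_\infty=1$, and $\|F_a\|_K=\Omega(t)/2$.

For continuous $\pi$, the Borsuk–Ulam theorem gives such an $a$ with $\pi(F_a)=\pi(-F_a)$. One of $\pm F_a$ is then modelled with error at least $\Omega(t)/2$. Letting $t\to\delta_N$ proves the first inequality.

For the second, cover $K$ by $N$ open balls of radius $t>r_N$ with centers $g_k$, and take a subordinate partition of unity $\{\psi_k\}$. Then $\|F-\sum F(g_k)\psi_k\|_K\le\Omega(t)$.

(b) Let $x_1,\dots,x_{n_0}$ be as in the preceding proof. At least $\mathcal C(r+\tau)$ open balls of radius $r$ are needed to cover these points. Lovász [13] proved that, for a family of subsets of an $n_0$-point set, the covering number is at most $1+\log n_0$ times the fractional covering number. By linear programming duality, there are therefore weights $w_j\ge0$ with
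$$\sum_{j:\,\|g-x_j\|_p<r}w_j\le1\quad(g\in L^p),\qquad W:=\sum_jw_j\ge\frac{\mathcal C(r+\tau)}{1+\log\mathcal P(\tau)}. \tag{3.8}$$

Write $\omega:=\Omega(r)$. The members of $\mathcal F$ bounded by $\omega$ form the unit ball of a norm $\|\cdot\|_*$ on their span $X$. The functionals $F_j:=(\omega-d(\cdot,x_j))_+$ have $\|F_j\|_*\le1$. By (3.8), if $|a|_\infty\le1$, then $F_a:=\sum a_jw_jF_j$ satisfies $|F_a|\le\omega$ and $\|F_a\|_*\le2$.

Suppose that a model with linear $\pi$ has error $\mathcal E$ on the unit ball of $X$. We may assume $\mathcal E\le\omega$. If $\pi(F)=0$, then $F$ and $-F$ have the same model, and by homogeneity $|F(x_i)|\le\mathcal E\|F\|_*$. Extend evaluation at $x_i$ from the kernel of $\pi$ to $X$ by the Hahn–Banach theorem. The difference between evaluation and this extension factors through $\pi$. So there are linear forms $l_i$ on $\mathbb R^N$ with
$$|F(x_i)-l_i(\pi(F))|\le\mathcal E\|F\|_*,\qquad F\in X.$$

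The matrix $H_{ij}:=w_j\,l_i(\pi(F_j))$ has rank at most $N$ and trace at least $W(\omega-\mathcal E)$. For $|a|_\infty\le1$ we have $|(Ha)_i|=|l_i(\pi(F_a))|\le\omega+2\mathcal E\le3\omega$. The absolute row sums of $H$, and hence the moduli of its eigenvalues, are thus at most $3\omega$. At most $N$ eigenvalues are nonzero, so $W(\omega-\mathcal E)\le3N\omega$. Together with (3.8), this proves (2.5). $\square$

To obtain asymptotic equalities, we must show that a small change of scale absorbs the logarithmic factors. This is where convexity is used.

**Lemma 3.4** *Let $K$ have finite smoothness, let $\eta,\gamma>0$, and let $\mathcal Q$ denote either $\mathcal P$ or $\mathcal C$. For all sufficiently small $t$,*
$$\log\mathcal P(t)\le t^{-c},\qquad\mathcal Q\big(t/(1+\eta)\big)\ge t^{-\gamma}\mathcal Q(t). \tag{3.9}$$

PROOF. If $\epsilon_{m,K}\le t/4$, a comparison of volumes in $\Pi_{m,s}$ gives
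$$\mathcal P(t)\le(c/t)^{(m+1)^s}. \tag{3.10}$$
In view of (2.6), this proves the first estimate.

Let $e_0,\dots,e_{d-1}$ be the first $d$ Legendre polynomials in the first variable, orthonormal on the cube, and let $p'$ be the exponent conjugate to $p$. Define $\Xi:L^p\to\mathbb R^d$ by $(\Xi f)_i:=\|e_i\|_{p'}^{-1}\int fe_i$. Then $|\Xi f|_\infty\le\|f\|_p$. Since $\|e_i\|_\infty\le c\sqrt d$, every $u\in\mathbb R^d$ is the image of a polynomial in $\Pi_{d,s}$ of norm at most $cd^2|u|_\infty$. By (2.6), we can therefore choose $d\ge c_1t^{-1/(\kappa+3)}$ so that
$$[-w,w]^d\subset\Xi K,\qquad w:=2dt.$$

For compact $Y\subset L^p$, let $\mathcal Q(Y)$ be its packing or covering number at the scale $t$, and put
$$q_Y(u):=\mathcal Q\big(Y\cap\Xi^{-1}(u+[0,w]^d)\big).$$
By compactness, $q_Y$ is upper semicontinuous. The set function $\mathcal Q$ is monotone and subadditive, and it is additive on sets at mutual distance at least $2t$. Summing $q_Y$ over translates of the lattices $w\mathbb Z^d$ and $(w+2t)\mathbb Z^d$, and averaging over the translates, we obtain
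$$w^d\mathcal Q(Y)\le\int q_Y\le(w+2t)^d\mathcal Q(Y)\le e\,w^d\mathcal Q(Y). \tag{3.11}$$

Let $K':=(1+\eta)K=K+\eta K$ and $E_k:=\{q_K\ge k\}$, $k\ge1$. By translation invariance, $\{q_{K'}\ge k\}\supset E_k+\eta\,\Xi K$. Also $E_k\subset\Xi K-[0,w]^d\subset2\,\Xi K$. The Brunn–Minkowski inequality now gives
$$\operatorname{vol}\{q_{K'}\ge k\}\ge(1+\eta/2)^d\operatorname{vol}E_k.$$
Summing over $k$ and using (3.11), we find that $\mathcal Q(K')\ge e^{-1}(1+\eta/2)^d\mathcal Q(K)$. The left side is $\mathcal Q(t/(1+\eta))$, and $d$ grows like a power of $1/t$. The second estimate follows. $\square$

PROOF OF THEOREM 2.3. By concavity, $\Omega(xt)\le x\Omega(t)$ for $x\ge1$, and $\Omega(t)\ge ct$ for $t\le1$. Fix $\eta>0$. We use Lemma 3.4 with a sufficiently large fixed $\gamma$, and let $N\to\infty$, so that $\delta_N$ and $r_N$ tend to $0$.

Put $\delta:=(1+\eta)^2\delta_N$. Since $\mathcal P(\delta/(1+\eta))\le N$, we have $\mathcal P(\delta)\le\delta^\gamma N$. Apply Theorem 2.1 with $\tau=\delta^2$, $L=\lceil\delta^{-2}\rceil$ and $m\le\delta^{-c}$. By (3.9), the network has at most $\delta^{-c}\mathcal P(\delta)\le N$ weights in all. Its error is at most
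$$\tfrac12\Omega(\delta+7\delta^2)+c\delta^2\le\big(\tfrac12(1+\eta)^2+o(1)\big)\Omega(\delta_N).$$

Next put $t:=r_N/(1+\eta)$, so that $\mathcal C(t)>N$. Apply (2.5) with $\tau=t^2$ and $r+\tau=t/(1+\eta)$. Since $\mathcal C(r+\tau)\ge t^{-\gamma}N$ and $\log\mathcal P(\tau)\le t^{-c}$, we obtain
$$\Lambda_N\ge\big((1+\eta)^{-2}-o(1)\big)\Omega(r_N).$$
As $\eta$ is arbitrary, these estimates and Theorem 2.2(a) prove (2.7) and the assertion about networks.

The estimate (2.8) is trivial for $p=1,\infty$. Otherwise, let $a:=\min(p,p')$. We use the inequality
$$\frac1{k^2}\sum_{i,j=1}^k\|f_i-f_j\|_p^a\le\frac2k\sum_{i=1}^k\|f_i\|_p^a,\qquad f_1,\dots,f_k\in L^p,$$
from [22, §15]. (It follows by interpolation between the cases $a=1$, $p\in\{1,\infty\}$, and $a=p=2$.) It shows that a ball of radius $r$ contains at most $1+1/\eta$ points with mutual distances at least $2^{1/a}(1+\eta)r$. For $r:=(1+\eta)^2r_N$, Lemma 3.4 then gives
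$$\mathcal P\big(2^{1/a}(1+\eta)r\big)\le(1+1/\eta)\,\mathcal C(r)\le(1+1/\eta)\,r^\gamma N\le N.$$
Hence $\delta_N\le2^{1/a}(1+\eta)^3r_N$ for large $N$. $\square$

PROOF OF THEOREM 2.4. Let $B$ be the unit ball of $\mathbb R^D$, and let $E\subset\mathbb R^D$ be the ellipsoid with semi-axes $\rho^{-k}$, $0\le k<D$. Then $E\supset D^3\epsilon B$. Put $V:=\operatorname{vol}E/\operatorname{vol}(\epsilon B)$. We first show that, for $r=\epsilon(1+O(1/D))$,
$$\mathcal P(2r)=\Theta_DVe^{O(\log^2D)},\qquad\mathcal C(r)=Ve^{O(\log^2D)}. \tag{3.12}$$

Since $\epsilon_{m,K}\le\rho^{-m}$, (3.10) gives $\log\mathcal P(t)\le c\log^2(1/t)$ for small $t$. The set $K$ contains $E$, and is contained in the orthogonal sum of $E$ and an isometric copy of $\rho^{-D}K$. As $\rho^{-D}\le cD^3\epsilon$, this copy is covered by $e^{O(\log^2D)}$ balls of radius $\epsilon/D$. It is therefore enough to prove (3.12) with $E$ in place of $K$. Note that $(r/\epsilon)^D$ is bounded above and below.

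The lower bounds follow by averaging over translates of a nearly densest packing, and by comparing volumes, respectively.

For the upper bound on packings, divide $\mathbb R^D$ into cubes of side $D\epsilon$. Those meeting $E$ lie in $(1+D^{-3/2})E$, and so have total volume at most $c\operatorname{vol}E$. A set of points in one cube with mutual distances at least $2r$ can be repeated with period $D\epsilon+2r$ to give a sphere packing. It thus has at most
$$\Theta_D(D\epsilon+2r)^D/\operatorname{vol}(rB)\le c\,\Theta_D(D\epsilon)^D/\operatorname{vol}(\epsilon B)$$
elements. Summing over the cubes gives the bound $c\,\Theta_DV$.

For the upper bound on coverings, Rogers [17] showed that $\mathbb R^D$ has a covering by equal balls of density at most $cD\log D$. With radius $r$, some translate of it has at most $cD\log D\cdot\operatorname{vol}(E+rB)/\operatorname{vol}(rB)\le c_1VD\log D$ balls meeting $E$. This proves (3.12).

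By Theorem 2.2(a), $N_{\rm con}(\epsilon)\ge\mathcal P(2\epsilon(1+1/D))$. Theorem 2.1, with $\delta=2\epsilon(1-1/D)$, $\tau=\epsilon/(7D)$ and $L=\lceil4D/\epsilon\rceil$, gives $N_{\rm con}(\epsilon)\le D^c\mathcal P(\delta)$. Similarly, $N_{\rm lin}(\epsilon)\le\mathcal C(\epsilon)$, while (2.5) with $r=\epsilon(1+1/D)$ and $\tau=\epsilon/D$ gives $N_{\rm lin}(\epsilon)\ge D^{-c}\mathcal C(\epsilon(1+2/D))$. The formula (2.10) now follows from (3.12). $\square$

## 4 Conclusions

For inputs of finite smoothness and a concave modulus of continuity, the packing bound gives the nonlinear width of the class of functionals asymptotically exactly. Radial networks with two hidden layers attain it, with all weights and centers depending continuously on the functional. Linear training is governed by coverings instead. For Sobolev ellipsoids the difference is a power of the number of parameters, and for analytic inputs it is measured by the density of sphere packings.

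The saving concerns the size of the model and not the number of observations, since our training map uses the values of the functional on all of $K$. Its construction involves random choices, made once for the whole class, and we claim no bound on its Lipschitz constant or its computational cost. We have not tried to reduce the exponent $7$ in (2.3). We also do not know whether, for Sobolev ellipsoids, the width can be attained with a single hidden layer.
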